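\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{One Encoder for All Hops: The Exact Latent Dimension for Smooth Encoders, and How Rough Encoders Beat It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The graph embedding model GESF passes the neighbors of a node through one encoder, multiplies each hop by a scalar, and adds everything up. Its universality theorem concerns a different design, in which each group of neighbors has its own encoder and its own sum. We determine the cost of sharing. For $N$ scalar features in hops of sizes $N_1,\dots,N_K$, separate encoders need latent dimension $N$. We prove that 1) for given hop weights, the least dimension of a shared smooth encoder is an explicit combinatorial invariant of the weights, 2) for the best weights it is exactly $2N-\max_kN_k$, and 3) smoothness is a real restriction: when every neighbor has its own weight, an encoder that is smooth on even one interval needs $2N-1$ dimensions, while an explicit H\"older encoder needs at most $3N/2+12$. Consequently, for smooth shared encoders, universal approximation can take about a quarter fewer dimensions than exact representation. For Deep Sets on scalars the two thresholds coincide.
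\end{abstract}

\section{Introduction}\label{sec:intro}

A node embedding should ignore the order of the neighbors at a given distance, but it should be able to treat different distances differently. Functions that are invariant under permutations within prescribed groups are called \emph{partially permutation invariant}. Gui et al.~\cite[Theorem~3.1]{gesf} show that continuous functions of this kind can be approximated by encoding and summing each group separately and then decoding the concatenated sums. Their model GESF does this for node types. For distances it uses a cheaper device \cite[Eq.~(3)]{gesf}, which on a homogeneous graph reads
\begin{equation}\label{eq:model}
\phi\bigl(\Phi(x)\bigr),\qquad \Phi(x)=\sum_{k=1}^K\alpha_k\sum_{i\in G_k}\psi(x_i)\in\R^m .
\end{equation}
Here $G_1,\dots,G_K$ are the hops, of sizes $N_k$ and total size $N$. All hops share the encoder $\psi$, and only the scalars $\alpha_k$ tell them apart. The spectral version of GESF \cite[Eq.~(4)]{gesf} also has this form, with the nodes grouped by the value of a learned graph filter. In that version the groups may well be singletons.

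The theorem in \cite{gesf} does not cover \eqref{eq:model}. We ask how large the latent dimension $m$ must be for \eqref{eq:model} to be universal, and how the answer depends on the hop weights. For scalar features, the setting of the proof in \cite{gesf}, standard arguments place it between $N$ and $2N-1$. We obtain the following.
\begin{itemize}
\item For every choice of weights we find the least $m$ among encoders that are smooth on some interval (Theorem~\ref{thm:fixed}). This class includes the usual neural networks. The result also gives the exact number of moments needed to determine real points carrying known masses.
\item For the best weights this number is $2N-\max_kN_k$. The lower bound holds even if the weights and the encoder may depend on the target function (Theorem~\ref{thm:best}).
\item Rough encoders break this bound. For singleton groups, a Weierstrass-type encoder lowers the dimension from $2N-1$ to at most $3N/2+12$, and the pooled map has a Lipschitz inverse (Theorem~\ref{thm:rough}).
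\end{itemize}

The cost of sharing comes from neighbors with nearly equal features. A smooth curve looks locally like the moment curve, and there neighbors of different weights can change order while preserving many moments. A rough curve can point in different directions at different scales, so the weights can send different neighbors into different directions. The factor $3/2$ arises because two closed curves in $\R^3$ can have no parallel tangents.

\section{Related Work}\label{sec:related}

\paragraph{Latent Dimension of Sum Pooling}
Deep Sets \cite{zaheer} is the case $K=1$ of \eqref{eq:model}. For scalars, dimension $N$ is necessary and sufficient both for exact representation and for approximation, and power sums attain it \cite{wagstaff19,wagstaff22}. Rough encoders therefore give no advantage in that case. For features in $\R^d$, dimension $2Nd+1$ suffices \cite{dym,amir}, and $d(N-1)$ is necessary for approximation \cite{syed}. For several groups, PINE \cite{pine} keeps one encoder per group. Siegel et al.~\cite{siegel} share the encoder but still concatenate the group sums. GIN \cite{gin} uses \eqref{eq:model} with weight $1+\epsilon$ on the root and weight $1$ on its neighbors, and is injective on countable feature sets for irrational $\epsilon$. Our admissibility condition below is the finite form of that irrationality requirement.

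\paragraph{Recovery from Moments}
A probability measure with $N$ real atoms is determined by $2N-1$ moments \cite{lindsay,wuyang}, and by $N$ moments if the masses are known to be equal. The observation closest to our question is by Hundrieser et al.~\cite[Section~2.1]{hundrieser}, who note that $N$ moments do not suffice for fixed unequal masses. Recovery of generic parameters with known masses is studied in \cite{lindberg}. We know of no earlier determination of the number of moments needed for all locations. Our upper bound refines the classical sign-change argument for Chebyshev systems \cite{karlin}. Lemma~\ref{lem:nodes} is a real instance of prescribing the residues of the reciprocal of a polynomial, a problem studied over $\mathbb C$ in \cite{sugiyama}. We prove that lemma directly and do not claim it as new.

\paragraph{Superpositions and Rough Curves}
The Lorentz--Sprecher form of Kolmogorov's theorem \cite{lorentz,sprecher} uses $2N+1$ inner sums $\sum_i\alpha_i\psi_q(x_i)$, which is our $\Phi$ for singleton groups. With an additive decoder, $2N+1$ is optimal for $N\ge2$ \cite{sternfeld}. Our decoder is unrestricted. Our rough encoder borrows two ideas. Cycling through coordinate blocks from scale to scale comes from Assouad's embedding theorem \cite{assouad}. Avoiding parallel tangents by lifting convex plane curves comes from the study of skew loops \cite{ghomi}.

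\section{The Latent Dimension of a Shared Encoder}\label{sec:main}

We first treat smooth encoders with given weights, then optimize the weights, and finally drop smoothness. The proofs are in the supplemental material.

Let $G_1,\dots,G_K$ partition $[N]=\{1,\dots,N\}$ into nonempty groups. For $x,y\in[0,1]^N$, write $x\sim y$ if they differ by permutations within the groups. A function is \emph{invariant} if it is constant on these classes. An \emph{encoder} is a continuous map $\psi:[0,1]\to\R^m$ with $m\ge1$. It is \emph{separating} for $\alpha\in\R^K$ if $\Phi(x)=\Phi(y)$ implies $x\sim y$. By compactness and the Tietze extension theorem, this holds exactly when every continuous invariant function equals $\phi\circ\Phi$ for some continuous $\phi:\R^m\to\R$.

We call $\psi$ \emph{somewhere smooth} if it is $C^m$ on some open interval. This holds for every finite feedforward network whose activations are continuous and piecewise $C^\infty$ with finitely many pieces. To see this, shrink the interval one neuron at a time until each preactivation stays in a single piece or is constant.

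\subsection{Smooth encoders with given weights}

Call $\alpha$ \emph{admissible} if
\[
\sum_{k=1}^Kc_k\alpha_k\neq0\qquad\text{for every nonzero }c\in\Z^K\text{ with }|c_k|\le N_k\text{ for all }k.
\]
This excludes finitely many hyperplanes. On those hyperplanes no encoder is separating (Lemma~\ref{lem:weights}). Everywhere else the answer is the following number.

\begin{definition}[Alternation Number]\label{def:alt}
Put $w_i=|\alpha_k|$ for $i\in G_k$, and $w(S)=\sum_{i\in S}w_i$. An \emph{alternating chain} of length $\ell$ is a sequence of sets $S_1,\dots,S_\ell\subseteq[N]$ such that
\[
0<w(S_1)<w(S_2)<\dots<w(S_\ell)\qquad\text{and}\qquad S_j\subseteq S_{j+2}\quad(1\le j\le\ell-2).
\]
The \emph{alternation number} $\Lambda(\alpha)$ is the greatest length of such a chain.
\end{definition}

Thus $\Lambda(\alpha)$ measures how often the partial sums of two orderings of the weights can overtake each other.

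\begin{theorem}\label{thm:fixed}
Let $\alpha$ be admissible and let $\Lambda=\Lambda(\alpha)$.
\begin{enumerate}
\item[(a)] The encoder $\psi(t)=(t,t^2,\dots,t^\Lambda)$ is separating.
\item[(b)] If $m<\Lambda$ and $\psi:[0,1]\to\R^m$ is somewhere smooth, then there are $x,y$ with $\Phi(x)=\Phi(y)$ and $\max_ix_i\ne\max_iy_i$. All their entries can be taken in one arbitrarily short interval.
\end{enumerate}
Hence the least dimension of a somewhere smooth separating encoder is exactly $\Lambda(\alpha)$.
\end{theorem}

\subsection{The best hop weights}

\begin{theorem}\label{thm:best}
Let $m^*=2N-\max_kN_k$.
\begin{enumerate}
\item[(a)] Let $\alpha$ be admissible and let $k_0$ minimize $|\alpha_k|$. Then
\[
2N-N_{k_0}\le\Lambda(\alpha)\le2N-1 .
\]
The left inequality is an equality if every weight is an integer multiple of $\alpha_{k_0}$.
\item[(b)] Number the groups so that $G_1$ is a largest one. With $\alpha_k=(N+1)^{k-1}$ and $\psi(t)=(t,\dots,t^{m^*})$, every continuous invariant function has the form \eqref{eq:model} with $\phi$ continuous.
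\item[(c)] There is a Lipschitz invariant function that does not have the form \eqref{eq:model} for any $m<m^*$, any $\alpha\in\R^K$, any somewhere smooth $\psi$ and any function $\phi$.
\end{enumerate}
\end{theorem}

With optimal weights, each neighbor in one largest hop costs one dimension and every other neighbor costs two. Reaching the optimum requires putting the smallest weight on a largest hop.

\subsection{Rough encoders}

Separate encoders reach dimension $N$ by using $N_k$ power sums for group $k$. No shared encoder can match this.

\begin{proposition}\label{prop:cont}
If $K\ge2$, every separating encoder has $m\ge N+1$.
\end{proposition}

For groups of sizes $(N-1,1)$ this agrees with $m^*$. One might therefore expect Theorem~\ref{thm:best} to hold for all continuous encoders, as it does for $K=1$. It fails by a constant factor. For singleton groups, Theorem~\ref{thm:best}(a) gives $\Lambda(\alpha)=2N-1$ for every admissible $\alpha$, and yet the following holds.

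\begin{theorem}\label{thm:rough}
For every $N\ge1$ and $\theta\in(0,1)$ there are $m\le\frac32N+12$, a $\theta$-H\"older encoder $\psi:[0,1]\to\R^m$, and constants $\omega>1$ and $c>0$ such that
\[
\Bigl|\sum_{i=1}^N\omega^i\psi(x_i)-\sum_{i=1}^N\omega^i\psi(y_i)\Bigr|\ge c\max_i|x_i-y_i|\qquad\text{for all }x,y\in[0,1]^N .
\]
\end{theorem}

\begin{corollary}\label{cor:approx}
Consider $N$ singleton groups with features in $[0,1]^d$. There are geometric weights and a dimension $m\le\frac32Nd+12$ for which the model \eqref{eq:model}, with polynomial $\psi$ and $\phi$, uniformly approximates every continuous function on $([0,1]^d)^N$.
\end{corollary}

For $d=1$ and $N\ge27$, this is below the $2N-1$ dimensions that smooth encoders need for exact representation. The polynomials may be replaced by any class that is dense in the continuous functions on compact sets, such as ReLU networks. The ratio $\omega$ in our construction is very large, so these statements concern expressive power and not numerical conditioning.

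\section{Comparison on Standard Aggregators}\label{sec:examples}

For GIN the alternation number has a closed form.

\begin{corollary}\label{cor:gin}
Let $n\ge1$, and let $\epsilon>0$ not be an integer. The least dimension of a somewhere smooth encoder for which $(1+\epsilon)\psi(x_0)+\sum_{i=1}^n\psi(x_i)$ determines both $x_0$ and the multiset $\{x_1,\dots,x_n\}$ is
\[
\max\{\,n+2,\ 2n+1-2\lfloor\epsilon\rfloor\,\}.
\]
\end{corollary}

On countable feature sets every irrational $\epsilon$ gives injectivity. On real features the size of $\epsilon$ also matters: each unit increase saves two dimensions until the floor $n+2$ is reached. By Proposition~\ref{prop:cont}, this floor is optimal among all continuous encoders. Table~\ref{tab:examples} collects several consequences.

\begin{table}[ht]
\centering
\caption{Least latent dimension for scalar features and admissible weights. The last column is for somewhere smooth encoders.}
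\label{tab:examples}
\small
\begin{tabular}{llcc}
\toprule
Neighborhood & Weights & Separate encoders & Shared encoder\\
\midrule
Root and $n$ neighbors & GIN, $0<\epsilon<1$ & $n+1$ & $2n+1$\\
Root and $n$ neighbors & GIN, $\lfloor\epsilon\rfloor\ge(n-1)/2$ & $n+1$ & $n+2$\\
Hops of sizes $1,3,6$ & root lightest & $10$ & $19$\\
Hops of sizes $1,3,6$ & best & $10$ & $14$\\
$K$ hops of size $n$ & best & $Kn$ & $(2K-1)n$\\
$N$ singletons & any & $N$ & $2N-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

Scalar hop weights suffice to make a shared encoder universal. For scalar features and somewhere smooth encoders, we have found the required dimension for all group sizes and all weights. We have not found the optimum over all continuous encoders. For $N\ge2$ singletons it lies between $N+1$ and $3N/2+12$. The proof suggests a geometric route to a better constant: find $b$ closed curves in dimension less than $3b/2$ whose tangents, one from each curve, are always linearly independent. We do not know whether three such curves exist in $\R^4$. The exact dimension for vector features is also open.

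\newpage
\appendix
\begin{center}
{\Huge\bf Supplemental Material}
\end{center}
\vspace{6mm}

Part~\ref{app:smooth} proves the results on smooth encoders, and Part~\ref{app:rough} those on continuous encoders.

\section{Smooth Encoders}\label{app:smooth}

\begin{lemma}\label{lem:weights}
Let $\mu_x=\sum_k\alpha_k\sum_{i\in G_k}\delta_{x_i}$, so that $\Phi(x)=\int\psi\,d\mu_x$. If $\alpha$ is admissible, then $\mu_x=\mu_y$ implies $x\sim y$. Otherwise there are $x\not\sim y$ in $\{0,1\}^N$ with $\mu_x=\mu_y$.
\end{lemma}

\begin{proof}
The mass of $\mu_x-\mu_y$ at a point $t$ is $\sum_kc_k\alpha_k$, where $c_k$ is the difference between the multiplicities of $t$ in the $k$-th groups of $x$ and $y$. Since $|c_k|\le N_k$, the first claim follows. Conversely, take a nonzero relation $\sum_kc_k\alpha_k=0$ with $|c_k|\le N_k$. In group $k$, give $x$ exactly $\max(c_k,0)$ ones and $y$ exactly $\max(-c_k,0)$ ones, and set all other entries to zero. Then $\mu_x-\mu_y=(\sum_kc_k\alpha_k)(\delta_1-\delta_0)=0$.
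\end{proof}

\paragraph{Signs of the weights}
Negating $\alpha_k$ and exchanging the $k$-th groups of $x$ and $y$ leaves $\Phi(x)-\Phi(y)$ unchanged. It also preserves admissibility and whether $x\sim y$. In questions of separation we may therefore take the weights to be positive.

\paragraph{Blocks of a chain}
The last set of an alternating chain can be enlarged to $[N]$, so we always assume $S_\ell=[N]$. Put $S_{-1}=S_0=\emptyset$ and $S_{\ell+1}=[N]$, and define
\[
B_j=S_{j+1}\setminus S_{j-1}\quad(0\le j\le\ell),\qquad g_j=w(S_j)-w(S_{j-1})\quad(0\le j\le\ell+1).
\]
The blocks $B_j$ with even $j$ partition $[N]$, and so do those with odd $j$. Moreover,
\begin{equation}\label{eq:blocks}
w(B_j)=g_j+g_{j+1},\qquad g_0=g_{\ell+1}=0,\qquad g_1,\dots,g_\ell>0 .
\end{equation}
In particular, every block is nonempty.

\begin{example}
Let $G_1=\{1,2\}$, $G_2=\{3\}$ and $\alpha=(1,\frac32)$. The chain $\{1\}$, $\{3\}$, $\{1,2\}$, $\{1,3\}$, $\{1,2,3\}$ has weights $1,\frac32,2,\frac52,\frac72$. Its blocks are $\{1\},\{3\},\{2\},\{1\},\{3\},\{2\}$. The proof below finds $z_0<\dots<z_5$ such that $x=(z_0,z_2,z_4)$ and $y=(z_3,z_5,z_1)$ have the same first four weighted power sums. For $\alpha=(1,3)$ we have $\Lambda=4$, and four power sums suffice.
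\end{example}

\begin{lemma}\label{lem:signs}
Let $D$ be a step function on $[0,1]$ that is not zero almost everywhere and is orthogonal to all polynomials of degree less than $m$. Then $D$ changes sign at least $m$ times, where steps of height zero are ignored.
\end{lemma}

\begin{proof}
Otherwise there is a polynomial $p$ of degree less than $m$, with one simple root at each sign change, such that $pD\ge0$ almost everywhere. Then $\int pD>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:nodes}
For any $\ell\ge2$ and $g_1,\dots,g_\ell>0$ there are $0=z_0<z_1<\dots<z_\ell=1$ such that, with $g_0=g_{\ell+1}=0$,
\begin{equation}\label{eq:nodes}
\sum_{j=0}^\ell(-1)^j(g_j+g_{j+1})z_j^p=0\qquad(p=1,\dots,\ell-1).
\end{equation}
\end{lemma}

\begin{proof}
The left side equals $\sum_{j=1}^\ell(-1)^jg_j(z_j^p-z_{j-1}^p)$. So \eqref{eq:nodes} says that the step function with height $(-1)^jg_j$ on $(z_{j-1},z_j)$ is orthogonal to all polynomials of degree less than $\ell-1$. Let $E$ be the set of $g\in(0,\infty)^\ell$ for which nodes exist. We show that $E$ is nonempty, open and closed in the connected set $(0,\infty)^\ell$.

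For any fixed increasing nodes, \eqref{eq:nodes} is a system of $\ell-1$ homogeneous linear equations in $g\in\R^\ell$, so it has a nonzero solution. By Lemma~\ref{lem:signs}, the $\ell$ heights are nonzero and alternate in sign. Hence $g$ or $-g$ lies in $E$.

The Jacobian of \eqref{eq:nodes} with respect to $z_1,\dots,z_{\ell-1}$ has entries $(-1)^j(g_j+g_{j+1})\,p\,z_j^{p-1}$. This is a Vandermonde matrix with rows and columns scaled by nonzero factors, so it is invertible. By the implicit function theorem, $E$ is open.

Suppose that points of $E$ converge to $g\in(0,\infty)^\ell$. Along a subsequence their nodes converge to a solution $0=z_0\le\dots\le z_\ell=1$ of \eqref{eq:nodes}. Its step function is nonzero, so by Lemma~\ref{lem:signs} it has $\ell$ steps of positive length. The nodes are therefore distinct, and $g\in E$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\psi:I\to\R^m$ be $C^m$ and nonconstant on an open interval $I$. Then there are $t_0\in I$, an integer $1\le r\le m$, vectors $e_1,\dots,e_r$ and continuous functions $u_1,\dots,u_r$ such that, for small $s$,
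\[
\psi(t_0+s)=\psi(t_0)+\sum_{p=1}^ru_p(s)e_p,\qquad u_p(s)=s^p+o(|s|^r).
\]
\end{lemma}

\begin{proof}
Let $r\le m$ be the largest integer such that $\psi',\dots,\psi^{(r)}$ are linearly independent at some $t_0\in I$. Put $e_p=\psi^{(p)}(t_0)/p!$. If $r<m$, then near $t_0$ the vector $\psi^{(r+1)}$ is a combination of $\psi',\dots,\psi^{(r)}$ with continuous coefficients. For $v$ orthogonal to $e_1,\dots,e_r$, the function $\langle v,\psi'\rangle$ then solves a homogeneous linear differential equation of order $r$ with zero initial data, so it vanishes near $t_0$. Hence $\psi(t_0+s)-\psi(t_0)$ lies in the span of the $e_p$ for small $s$. This is automatic if $r=m$. Taylor's theorem gives the stated form of the coordinates $u_p$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
(a) Take the weights to be positive. Suppose that $x\not\sim y$ have the same weighted power sums of degrees $1,\dots,m$. We show that $\Lambda\ge m+1$. Put
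\[
X_t=\{i:x_i\le t\},\qquad Y_t=\{i:y_i\le t\},\qquad D(t)=w(X_t)-w(Y_t).
\]
The right-continuous step function $D$ vanishes outside $[0,1)$, and it is nonzero by Lemma~\ref{lem:weights}. For $1\le p\le m$,
\[
\int_0^1pt^{p-1}D(t)\,dt=\sum_iw_i(y_i^p-x_i^p)=0 .
\]
By Lemma~\ref{lem:signs}, $D$ takes nonzero values of alternating sign at some points $t_1<\dots<t_{m+1}$. Let $S_j$ be the heavier of $X_{t_j}$ and $Y_{t_j}$. Then $w(S_1)>0$ and $S_j\subseteq S_{j+2}$. Also, $S_j$ is contained in the lighter of $X_{t_{j+1}}$ and $Y_{t_{j+1}}$, so $w(S_j)<w(S_{j+1})$. This is an alternating chain of length $m+1$.

(b) First let the weights be positive. Take a chain of length $\ell=\Lambda>m$ with $S_\ell=[N]$. Enlarge $S_{\ell-1}$ until it misses exactly one element. The result is still an alternating chain, and now $|B_\ell|=1$. Given $z_0<\dots<z_\ell$, a point $t_0$ and a small $h>0$, define
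\[
x_i=t_0+hz_j\quad(i\in B_j,\ j\text{ even}),\qquad y_i=t_0+hz_j\quad(i\in B_j,\ j\text{ odd}).
\]
With $c_j=(-1)^jw(B_j)\ne0$, we have $\sum_jc_j=0$ and
\[
\Phi(x)-\Phi(y)=\sum_{j=0}^\ell c_j\psi(t_0+hz_j).
\]
If $\psi$ is constant on its interval of smoothness, this vanishes for $t_0$ in that interval and small $h$. Otherwise take $t_0$, $r$ and $u_p$ from Lemma~\ref{lem:local}. It suffices to find increasing nodes at which
\[
F_h(z)=\Bigl(\sum_{j=0}^\ell c_j\,h^{-p}u_p(hz_j)\Bigr)_{p=1}^r
\]
vanishes. As $h\to0$, the map $F_h$ converges uniformly on bounded sets to $F_0(z)=(\sum_jc_jz_j^p)_{p=1}^r$. Since $r\le\ell-1$, Lemma~\ref{lem:nodes} and \eqref{eq:blocks} give increasing nodes $z^*$ with $F_0(z^*)=0$.

Vary only $z_1,\dots,z_r$. The Jacobian $(c_j\,p\,(z_j^*)^{p-1})_{p,j=1}^r$ is invertible. So $F_0$ has Brouwer degree $\pm1$ on a small ball about $z^*$, in which the nodes stay strictly increasing. For all small $h$, the map $F_h$ has the same degree and hence a zero in this ball. This gives $\Phi(x)=\Phi(y)$.

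Since $|B_\ell|=1$, exactly one of the $2N$ entries of $x$ and $y$ equals the largest node $t_0+hz_\ell$. Thus $\max_ix_i\ne\max_iy_i$. For signed weights, exchange the groups of negative weight between $x$ and $y$. The largest node still occurs exactly once, so the conclusion is the same.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:best}}
\begin{proof}
(a) A chain of length $\ell$ has $\ell+1$ nonempty blocks, and each element lies in two of them. Hence $\ell\le2N-1$.

By admissibility, the numbers $|\alpha_k|$ are nonzero and distinct. Put $n=N_{k_0}$ and label the elements so that $G_{k_0}=[n]$. Set $S_j=[j]$ for $j\le n$, and
\[
S_{n+2t-1}=[n+t]\setminus\{n\},\qquad S_{n+2t}=[n+t]\qquad(1\le t\le N-n).
\]
Then $S_j\subseteq S_{j+2}$. After index $n$, the weight increases alternately by $w_{n+t}-w_n>0$ and by $w_n>0$. This is an alternating chain of length $2N-n$.

Now suppose all weights are integer multiples of $\alpha_{k_0}$, and rescale so that $|\alpha_{k_0}|=1$. Give charge $\frac12$ to each element of $G_{k_0}$ and charge $1$ to every other element. In any chain, $g_1,\dots,g_\ell$ are positive integers. By \eqref{eq:blocks}, each of $B_1,\dots,B_{\ell-1}$ has weight at least $2$. It therefore contains an element outside $G_{k_0}$ or two elements of $G_{k_0}$, and has charge at least $1$. The blocks $B_0$ and $B_\ell$ have charge at least $\frac12$ each. The total charge of all blocks is $2(N-n/2)$, so $\ell\le2N-n$.

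(b) The weights are admissible because $N\sum_{j<k}(N+1)^{j-1}<(N+1)^{k-1}$. By (a), $\Lambda(\alpha)=m^*$. Now apply Theorem~\ref{thm:fixed}(a).

(c) Let $\operatorname{diam}x=\max_ix_i-\min_ix_i$, and define
\[
f(x)=\max_ix_i+\max\{2\operatorname{diam}x-1,\,0\}\sum_{k=1}^K(N+1)^{k-1}\sum_{i\in G_k}x_i .
\]
It suffices to find $x,y$ with $\Phi(x)=\Phi(y)$ and $f(x)\ne f(y)$. If $\alpha$ is admissible, then $m<m^*\le\Lambda(\alpha)$. Theorem~\ref{thm:fixed}(b) supplies such a pair, because $f$ equals the maximum on inputs of diameter at most $\frac12$.

If $\alpha$ is not admissible, use the pair in $\{0,1\}^N$ from Lemma~\ref{lem:weights}. The function $f$ separates all classes in $\{0,1\}^N$. Indeed, it takes the values $0$ and $1$ on the two constant vectors. On any other vector, $f-1$ is the positive integer whose digits in base $N+1$ count the ones in each group.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:gin}}
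\begin{proof}
The weights are admissible. Put $\rho=1+\epsilon$ and $q=\lfloor\rho\rfloor$. We must show that $\Lambda=\max\{n+2,\,2(n-q)+3\}$. Theorem~\ref{thm:best}(a) gives $\Lambda\ge n+2$. The second term matters only if $q\le n$. In that case, alternate between the first $q+t$ neighbors and the root together with the first $t$ neighbors, for $t=0,\dots,n-q$, and end with the full set. The weights are
\[
q<\rho<q+1<\rho+1<\dots<n<\rho+n-q<\rho+n ,
\]
so this is a chain of length $2(n-q)+3$.

Conversely, take any chain, and let $n_j$ be the number of neighbors in $S_j$. The root lies in two blocks $B_a$ and $B_b$, with $b=a+2u+1$ and $u\ge0$. It is absent from $S_1,\dots,S_a$, so $n_{a+1}\ge n_{a-1}\ge a-1$. It is present in $S_b,\dots,S_\ell$, so $n_j\le n-\ell+j$ for $b\le j\le\ell+1$.

If $u=0$, then $a-1\le n_b\le n-\ell+a+1$, which gives $\ell\le n+2$.

If $u\ge1$, the root lies in $S_{a+1}$ but in none of the $u$ sets $S_{a+2}\subsetneq S_{a+4}\subsetneq\dots\subsetneq S_{b-1}$. Hence $n_{a+2}\ge q+1+n_{a+1}$ and $n_{b-1}\ge q+u+n_{a+1}$. This gives $u\le n-q$, and also
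\[
q+u+a-1\le n_{b-1}\le n_{b+1}\le n-\ell+a+2u+2 .
\]
Therefore $\ell\le n-q+u+3\le2(n-q)+3$.
\end{proof}

\section{Continuous Encoders}\label{app:rough}

\noindent\textbf{Proof of Proposition~\ref{prop:cont}}
\begin{proof}
Suppose that $\psi$ is separating and $m\le N$. Pad it with zeros so that $m=N$. The weights are admissible by Lemma~\ref{lem:weights}, and we may take them to be positive. Let $U\subset(0,1)^N$ be the open set on which the entries of each group are strictly increasing. By invariance of domain, $\Phi$ maps $U$ homeomorphically onto an open subset of $\R^N$.

Choose $v\ne0$ so that $u=\langle v,\psi\rangle$ has the same value at $N$ distinct points. This is possible because it imposes only $N-1$ linear conditions. Then $u$ has at least $N-1$ local extrema in $(0,1)$, where extrema need not be strict. Put $n=\max_kN_k$. Since $K\ge2$, we have $n\le N-1$.

If $u$ had $n$ distinct local maximum points, we could place each group on distinct ones. This would give a local maximum of $\langle v,\Phi\rangle$ in $U$, which is impossible for an open map. The same holds for minima. So $u$ has finitely many local extrema and is strictly monotone between consecutive ones. Near each extremum it therefore equals a constant plus or minus $s^2$, in a suitable continuous coordinate $s$.

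Place each group on distinct local extrema, obtaining $x^*\in U$. Near $x^*$, the set
\[
\{x:\langle v,\Phi(x)\rangle\le\langle v,\Phi(x^*)\rangle\}
\]
is homeomorphic to the cone $Q=\{s\in\R^N:\sum_i\pm s_i^2\le0\}$ near $0$. Let $j$ be the number of minus signs. Shrinking the coordinates with plus signs deforms the pair $(Q,Q\setminus0)$ onto $(\R^j,\R^j\setminus0)$. So the local homology at $x^*$ is nonzero in degree $j$. But $\Phi$ identifies the same set, near $x^*$, with a closed half-space near a boundary point, where all local homology vanishes. This is a contradiction.
\end{proof}

We now build the rough encoder. Write $\|s\|$ for the distance from $s\in\R$ to the nearest integer, and $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lem:loops}
Define
\[
\tau_0(t)=(\cos t,\ \sin t,\ \cos3t),\qquad \tau_1(t)=(2-\cos3t)\,\bigl(\cos t,\ \sin t,\ \cos3t+\tfrac14\bigr).
\]
For $e\in\{0,1\}$, the curve $\gamma_e(s)=\int_0^{2\pi s}\tau_e(t)\,dt$ is smooth and $1$-periodic, and $|\gamma_e(s)-\gamma_e(s')|\ge4\|s-s'\|$. The closed cones $\mathcal T_e=\{\lambda\tau_e(t):\lambda,t\in\R\}$ satisfy $\mathcal T_0\cap\mathcal T_1=\{0\}$.
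\end{lemma}

\begin{proof}
Both $\tau_e$ have mean zero over a period. For the last coordinate of $\tau_1$, the mean is $2\cdot\frac14-\frac12=0$. This gives periodicity.

Integrate $\tau_e$ over the shorter arc between $2\pi s$ and $2\pi s'$, and take the component along $(\cos\bar t,\sin\bar t,0)$, where $\bar t$ is the midpoint of the arc. Since $2-\cos3t\ge1$, the result is at least $2\sin(\pi\|s-s'\|)\ge4\|s-s'\|$.

Since $\tau_0(t+\pi)=-\tau_0(t)$, each nonzero vector of $\mathcal T_0$ is a positive multiple of some $\tau_0(t)$. If $\tau_1(t')$ were such a vector, the first two coordinates would force $t'\equiv t\pmod{2\pi}$. The third would then give $\cos3t+\frac14=\cos3t$.
\end{proof}

Let $P$ be the least multiple of $4$ that exceeds $N$, so $N+1\le P\le N+4$. We work in
\[
\R^m=(\R^3)^{P/2}\oplus(\R^3)^2,\qquad m=\tfrac32P+6\le\tfrac32N+12 .
\]
The first $P/2$ copies of $\R^3$ are the \emph{main} copies, indexed by $b\in\Z/(P/2)$. The last two are the \emph{spare} copies, indexed by $\Z/2$. Write $k\in\Z/P$ as $k=2b+e$ with $e\in\{0,1\}$. Let $L_k:\R^3\to\R^m$ place its argument in main copy $b$ and, if $e=1$, also in spare copy $b\bmod2$. This is well defined because $P/2$ is even. Put
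\[
\Gamma_k=L_k\gamma_e,\qquad V_k=L_k\R^3,\qquad T_k=L_k\mathcal T_e .
\]
All chords of $\Gamma_k$ lie in $V_k$, and all its tangent vectors lie in $T_k$.

\begin{lemma}\label{lem:indep}
There is $\kappa>0$, depending only on $N$, with the following property. Let $k_0\in\Z/P$. Suppose $v_k\in V_k$ for $k\in\{k_0,k_0+1\}$ and $v_k\in T_k$ for all other $k$. Then $|\sum_kv_k|\ge\kappa\max_k|v_k|$.
\end{lemma}

\begin{proof}
The allowed tuples form a closed cone. By compactness, it suffices to show that $\sum_kv_k=0$ forces every $v_k$ to vanish. Write $v_k=L_k\xi_k$. Main copy $b$ gives $\xi_{2b}+\xi_{2b+1}=0$. If $\{2b,2b+1\}$ contains neither $k_0$ nor $k_0+1$, both vectors vanish by Lemma~\ref{lem:loops}. At most two values of $b$ remain, and if there are two, they are consecutive and so use different spare copies. The spare copies therefore give $\xi_{2b+1}=0$ for each remaining $b$, and then $\xi_{2b}=0$.
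\end{proof}

Fix an integer $\beta>5N$ with $\beta/(\beta+1)\ge\theta$, and put $\delta=2/\beta<\frac12$. For a large integer $M\ge8$, to be chosen later, define
\begin{equation}\label{eq:weier}
\psi(t)=\sum_{j=0}^\infty M^{-\beta j}\,\Gamma_j\bigl(M^{(\beta+1)j}\,t/2\bigr),\qquad \omega=M^{\beta(1+1/N)} .
\end{equation}
Indices of $\Gamma$, $V$ and $T$ are read modulo $P$. Constants implicit in $O(\cdot)$ below depend only on $N$, and in particular not on $M$.

The next lemma says that the size of a chord of $\psi$ determines which terms of the series dominate it. Fix $s\ne t$ in $[0,1]$, and let $\Delta_j\in V_j$ be the $j$-th term of $\psi(s)-\psi(t)$. Put
\begin{gather*}
h=|s-t|/2,\qquad d_j=M^{-\beta j}\,\|M^{(\beta+1)j}h\|,\qquad r=\max_jd_j=M^{-\beta u},\\
J(u)=\{j\in\Z_{\ge0}:\ u-1-\delta<j<u+\delta\}.
\end{gather*}
The maximum exists because $d_0=h>0$ and $d_j\to0$. We have $u>0$ because $r\le\frac12$. The set $J(u)$ consists of at most two consecutive integers. By Lemma~\ref{lem:loops}, $4d_j\le|\Delta_j|=O(d_j)$.

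\begin{lemma}\label{lem:chord}
With this notation, the following hold.
\begin{enumerate}
\item[(i)] $h\le r\le h^{\beta/(\beta+1)}$.
\item[(ii)] $\sum_{j\notin J(u)}d_j\le4r/M$. In particular, $d_j=r$ for some $j\in J(u)$, and $|\psi(s)-\psi(t)|=O(r)$.
\item[(iii)] If $\|u\|\ge\delta$, then $J(u)=\{j\}$ with $j=\lfloor u\rfloor$, and $\Delta_j$ is within distance $O(r/M)$ of $T_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $d_0=h$, and for every $j$,
\[
d_j\le\min\{M^{-\beta j},M^jh\}\le(M^{-\beta j})^{1/(\beta+1)}(M^jh)^{\beta/(\beta+1)}=h^{\beta/(\beta+1)} .
\]

(ii) Since $d_j\le M^{-\beta j}$, the terms with $j\ge u+\delta$ sum to at most $2M^{-\beta(u+\delta)}=2r/M^2$. For $j\le u-1-\delta$ we have
\[
\|M^{(\beta+1)j}h\|=M^{\beta j}d_j\le M^{\beta(j-u)}\le M^{-\beta-2}.
\]
If $a$ is a positive integer and $a\|z\|\le\frac12$, then $\|az\|=a\|z\|$. Taking $a=M^{\beta+1}$ gives $d_{j+1}=Md_j$ for all these $j$. Since every $d_j$ is at most $r$, these terms sum to at most $r(M^{-1}+M^{-2}+\cdots)\le2r/M$.

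(iii) The fractional part of $u$ lies in $[\delta,1-\delta]$. Hence $J(u)=\{j\}$ with $j=\lfloor u\rfloor\le u-\delta$. Therefore
\[
\eta:=\|M^{(\beta+1)j}h\|\le M^{\beta(j-u)}\le M^{-2}.
\]
By periodicity and Taylor's theorem, $\Delta_j=M^{-\beta j}(\pm\eta\,\Gamma_j'(z)+O(\eta^2))$ for some $z$. The first term lies in $T_j$, and the second is $O(d_j\eta)=O(r/M^2)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rough}}
\begin{proof}
Parts (i) and (ii) of Lemma~\ref{lem:chord} show that $\psi$ is $\theta$-H\"older.

Let $x\ne y$, and discard the indices with $x_i=y_i$. For each remaining $i$, let $r_i$, $u_i$ and $\Delta_{i,j}$ be the quantities above for the pair $(x_i,y_i)$. Put $a_i=i(1+1/N)$, so that $\omega^i=M^{\beta a_i}$. Define $R$ and $\sigma$ by
\[
R=\max_i\omega^ir_i=M^{-\beta\sigma}.
\]
Call $i$ \emph{active} if $\omega^ir_i\ge R/M$. Every active $i$ satisfies
\begin{equation}\label{eq:active}
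\sigma+a_i\le u_i\le\sigma+a_i+1/\beta .
\end{equation}

\emph{Active indices use different curves $\Gamma_k$.} By \eqref{eq:active}, the set $J(u_i)$ lies in the open interval $\sigma+a_i+(-1-\delta,\ \delta+1/\beta)$, whose length is $1+5/\beta<1+1/N$. These $N$ intervals are translates of one another with spacing $1+1/N$. So they are disjoint, and together they lie in an interval of length less than $N+1\le P$. Hence distinct pairs $(i,j)$, with $i$ active and $j\in J(u_i)$, have distinct values of $j$ modulo $P$.

\emph{At most one active index has $\|u_i\|<\delta$.} If two distinct indices $i,i'$ did, then \eqref{eq:active} would give
\[
\frac1N\le\Bigl\|\frac{i-i'}N\Bigr\|=\|a_i-a_{i'}\|<2\delta+\frac1\beta=\frac5\beta ,
\]
contrary to the choice of $\beta$. Call such an index \emph{exceptional}.

We now define vectors $v_k$ for $k\in\Z/P$. If $i$ is exceptional, put $v_j=\omega^i\Delta_{i,j}\in V_j$ for the one or two consecutive $j\in J(u_i)$. If $i$ is any other active index, then $J(u_i)=\{j\}$, and we let $v_j$ be a nearest point of $T_j$ to $\omega^i\Delta_{i,j}$. Set all remaining $v_k$ to zero. By the two claims above, no residue is assigned twice, and Lemma~\ref{lem:indep} applies to this tuple.

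By Lemma~\ref{lem:chord}(ii), the inactive indices contribute $O(R/M)$ to the pooled difference. So do the terms with $i$ active and $j\notin J(u_i)$. By Lemma~\ref{lem:chord}(iii), moving to the nearest points of the cones costs another $O(R/M)$. Thus
\[
\sum_{i=1}^N\omega^i\bigl(\psi(x_i)-\psi(y_i)\bigr)=\sum_{k\in\Z/P}v_k+O(R/M).
\]
For an index $i$ attaining $R$, some $j\in J(u_i)$ has $\omega^i|\Delta_{i,j}|\ge4R$. Hence $\max_k|v_k|\ge4R-O(R/M)$. Choose $M$ large in terms of $N$. Lemma~\ref{lem:indep} then gives
\[
\Bigl|\sum_{i=1}^N\omega^i\bigl(\psi(x_i)-\psi(y_i)\bigr)\Bigr|\ge4\kappa R-O(R/M)\ge2\kappa R .
\]
Finally, $R\ge\max_ir_i\ge\frac12\max_i|x_i-y_i|$ by Lemma~\ref{lem:chord}(i). The theorem holds with $c=\kappa$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:approx}}
\begin{proof}
Apply Theorem~\ref{thm:rough} with $Nd$ in place of $N$. For $z\in[0,1]^d$ put $\Psi(z)=\sum_{p=1}^d\omega^p\psi(z_p)$, and take $\alpha_i=\omega^{(i-1)d}$. The $Nd$ scalar coordinates then receive the weights $\omega,\omega^2,\dots,\omega^{Nd}$. So $x\mapsto\sum_i\alpha_i\Psi(x_i)$ is continuous and injective, and every continuous $f$ equals $\phi(\sum_i\alpha_i\Psi(x_i))$ for some continuous $\phi$ on $\R^m$. By the Stone--Weierstrass theorem, we can first approximate $\phi$ by a polynomial on a compact neighborhood of the image, and then approximate $\Psi$ uniformly by a polynomial map. Uniform continuity shows that the composition approximates $f$.
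\end{proof}

\end{document}
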